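\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}

\title{Tight Bounds for Online Higher-Dimensional Packing\\ with Order Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study box-shaped jobs with order constraints on a mesh of side $N$ and fixed dimension $d$. The duration of a job is revealed only when it ends, and a running job cannot be interrupted or moved. If jobs may be shrunk at a proportional loss of speed, we show that the optimal competitive ratio for the makespan is $\Theta((\log N/\log\log N)^d)$. This closes a gap left by Feldmann, Kao, Sgall, and Teng in 1993, whose bounds match only for $d=1$; we also settle the corresponding question for hypercubes. For rigid jobs with sides at most $N/8$, the ratio is $\Theta(\log^d N)$.

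The same tools extend Robson's theorem on dynamic storage allocation to every fixed dimension. For any library of oriented boxes that has $k$ different shapes after rounding sides to powers of two, the optimal ratio is $\Theta(k)$. It is $\Theta(\min\{k,1/\varepsilon\})$ if an $\varepsilon$-fraction of the inserted volume may be relocated. All lower bounds hold for randomized algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Packing and Scheduling on a Chip}
A job on a reconfigurable chip occupies a rectangle of cells for a period of time. A schedule is therefore a packing of boxes in space-time, and data dependencies become order constraints on this packing. Fekete, K\"ohler, and Teich~\cite{FKT} gave exact methods for such problems when all data are known. They also discussed two neighboring problems. Resource-constrained scheduling drops the requirement that a job occupy a contiguous region. Dynamic storage allocation keeps it, but is mainly an online problem, with a one-dimensional memory. In this paper, we determine what contiguity costs an online algorithm when the chip or memory has two or more dimensions.

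\paragraph{Fragmentation in Higher Dimensions}
When jobs leave at unpredictable times, the free space breaks into pieces that later jobs cannot use. A simple remedy is \emph{segregation}: round all sides to powers of two, and reserve a separate region for each rounded shape. For sides between $1$ and $M$, this loses a factor of order $\log^d M$.

In one dimension this loss is unavoidable, because a few survivors from a batch of short intervals can keep longer intervals out of the whole region used by the batch. The same argument applies to a nested sequence of boxes. However, such a sequence contains only $O(d\log M)$ rounded shapes, so one might hope that most shapes can share their space. We show that they cannot: up to a constant factor, segregation is optimal.

\paragraph{Related Work}
Online scheduling of parallel jobs with dependencies and unknown durations was studied by Feldmann, Kao, Sgall, and Teng~\cite{FKST}. They showed that no good algorithm exists if rigid jobs may request the whole machine. They therefore allowed \emph{virtualization}, which means running a job more slowly on fewer processors. Without geometric restrictions, the competitive ratio is then constant. They obtained the tight bound $\Theta(\log N/\log\log N)$ for one-dimensional meshes, and the upper bounds $O(\log N/\log\log N)$ for hypercubes and $O((\log N/\log\log N)^d)$ for $d$-dimensional meshes. Sgall~\cite{Sg} extended the one-dimensional lower bound to randomized algorithms. To our knowledge, no matching lower bound has been given for hypercubes or for any $d\ge2$.

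Independent jobs are much easier. On a two-dimensional mesh, their deterministic ratio is $\Theta(\sqrt{\log\log N})$~\cite{FST}, and their randomized ratio is constant~\cite{Sg}. For order constraints with known durations, see~\cite{ABI,DS}.

For one-dimensional dynamic storage allocation, Robson~\cite{Ro71,Ro74} proved that a memory overhead of $\Theta(\log M)$ is necessary and sufficient. Further tight bounds are due to Luby, Naor, and Orda~\cite{LNO} and to Bender et al.~\cite{BCF}. Bendersky and Petrank~\cite{BP} and Cohen and Petrank~\cite{CP} gave one-dimensional bounds for a limited relocation budget. In higher dimensions, Fekete, Reinhardt, and Scheffer~\cite{FRS} and Berndt et al.~\cite{BDG} control fragmentation by relocating objects. We know of no earlier tight bound for general rectangles without relocation.

\paragraph{Results of this paper}
We determine the following optimal competitive ratios for every fixed $d$. In all cases, durations are unknown in advance. The bounds hold for both deterministic and randomized algorithms, and the hidden constants depend only on $d$. A \emph{class} is a shape after rounding sides down to powers of two.

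\begin{center}\small
\begin{tabular}{lll}
\toprule
problem & restrictions & ratio\\
\midrule
scheduling with & mesh of side $N$, virtualization & $\Theta((\log N/\log\log N)^d)$\\
order constraints & hypercube with $N$ nodes, virtualization & $\Theta(\log N/\log\log N)$\\
 & mesh, rigid jobs, sides $\le N/8$ & $\Theta(\log^d N)$\\
 & mesh, rigid jobs, any $k$ classes, sides $\le N/k^5$ & $\Theta(k)$\\
\addlinespace
storage allocation & integer sides $\le M$, no relocation & $\Theta(\log^d M)$\\
 & any $k$ classes, relocation budget $\varepsilon\le1$ & $\Theta(\min\{k,1/\varepsilon\})$\\
\bottomrule
\end{tabular}
\end{center}

Our contribution lies in the lower bounds. The upper bounds are known or follow by standard arguments, which we include for completeness. Blocking by sparse survivors goes back to Robson, and hiding a critical job among many similar ones is used in~\cite{FKST,Sg}. We add two ingredients. First, random survivors block every later shape that is much longer in \emph{one} direction, however thin it is in the others. Second, a constant fraction of the classes of any library can be ordered so that the $j$th exceeds the $i$th by a factor of at least $(j-i)^6$ in some direction. With this order, independent lifetimes of bounded mean suffice for all the shapes to block their successors.

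Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:storage} develops the two ingredients and applies them to storage allocation. Section~\ref{sec:order} introduces order constraints and derives the scheduling bounds from three conditions on a sequence of shapes. Section~\ref{sec:proof} proves that these conditions suffice.

\section{Preliminaries}\label{sec:prelim}

\subsection{Machine Assumptions}

\paragraph{Storage allocation}
The container is the product of a $(d-1)$-dimensional box of volume $A$, the \emph{base}, with $[0,\infty)$. For $d=1$ we put $A=1$. A \emph{library} is a set of oriented box shapes that fit on the base. Boxes from the library are inserted and deleted online, and those present must occupy disjoint positions. The cost is the greatest height ever used.

An algorithm has \emph{relocation budget} $\varepsilon$ if it may rearrange boxes, provided that the total volume moved so far never exceeds $\varepsilon$ times the total volume inserted so far. The offline optimum $\OPT$ moves nothing. We write $\Lambda$ for the largest total volume present at any time, so $\OPT\ge\Lambda/A$.

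\paragraph{Scheduling}
The \emph{mesh} of side $N$ is the cube $[0,N)^d$, divided into unit cells. Each job has a box shape with integer sides and a positive duration. A job is \emph{available} once its predecessors in a given partial order have finished. It then runs on a box of cells of its own, without interruption, restart, or relocation. An online algorithm learns a duration only when the job ends. The cost is the makespan $\Cmax$.

A \emph{rigid} job receives exactly the requested shape. With \emph{virtualization}, any of its sides may be shortened. Its running time is then its duration times its \emph{slowdown}, the ratio of requested to assigned volume. On a hypercube, jobs request and receive subcubes, with any choice of directions, and volume counts nodes. The \emph{work} of a job is its requested volume times its duration.

\subsection{Mathematical Terminology}

\paragraph{Competitive ratios}
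An algorithm is \emph{$c$-competitive} if its expected cost on every fixed input is at most $c\cdot\OPT$. For storage allocation we also allow an additive constant that depends on the base and the library. For lower bounds, we give a random input and compare $\E[\OPT]$ with the expected cost of an arbitrary deterministic algorithm. Averaging over random bits extends such a bound to randomized algorithms.

\paragraph{Classes and cores}
Boxes are half-open, and $\log$ has base two. The \emph{class} of a box with sides $w_1,\dots,w_d$ is $(\lfloor\log w_1\rfloor,\dots,\lfloor\log w_d\rfloor)\in\Z^d$. A \emph{dyadic box of type $b\in\Z^d$} has the form $\prod_r[z_r2^{b_r},(z_r+1)2^{b_r})$ with integers $z_r$. The dyadic boxes of one type partition space.

Wherever it is placed, a box of class $a$ contains a dyadic box of type $a-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. We call the lexicographically first one its \emph{core}. Each side of the core is more than a quarter of the corresponding side of the box, so the core has at least a $4^{-d}$ fraction of its volume.

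\section{Packing Problems without Order Constraints}\label{sec:storage}

\subsection{Ordering Shapes}

We need to order many classes so that each one is longer than every earlier one in some direction, by a factor that grows with their distance in the order. Sweeping a square grid of classes row by row does not work: neighbors in consecutive rows are far apart in the order, but have nearly the same shape. We use the recursive Z-order~\cite{Mo} instead, and widen each dividing line according to its level in the recursion. The widths grow slowly enough to preserve a constant density.

\begin{lemma}\label{lem:order}
Let $S\subseteq\Z^d$ be finite and nonempty, and let $K\ge2$. There is a sequence $a_1,\dots,a_T$ of distinct elements of $S$ with
\[
T\ge\frac{|S|}{(\log K+12d+2)^d}
\]
such that for all $i<j$, some direction $r$ satisfies
\begin{equation}\label{eq:sep}
2^{a_{j,r}-a_{i,r}}\ge K(j-i)^6 .
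\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\lceil\log K\rceil$ and $G=\kappa+12d$. Let $\nu(y)$ be the exponent of the largest power of two dividing $y$, and define
\[
\varphi(x)=\sum_{y=1}^{x}\bigl(\kappa+6d(\nu(y)+1)\bigr)\qquad(x=0,1,2,\dots).
\]
Since $\sum_{y\le x}(\nu(y)+1)\le2x$, we have $\varphi(x)\le Gx$.

After a translation, $S$ lies in $X=\{0,\dots,2^h-1\}^d$ for some $h$. Let $\Phi$ be the image of $X$ when $\varphi$ is applied to each coordinate. The $|S|2^{hd}$ pairs in $S\times\Phi$ have at most $((G+1)2^h)^d$ different differences. Hence some translate of $\Phi$ contains at least $|S|/(G+1)^d$ elements of $S$. These elements form our sequence.

To order $X$, split it into $2^d$ subcubes of half the side, list them lexicographically, and order each one recursively. This induces an order $a_1,\dots,a_T$ on the chosen elements. Let $x_i\in X$ be the point corresponding to $a_i$.

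For $i<j$, consider the smallest cube of the recursion that contains $x_i$ and $x_j$, and let its side be $2^{s+1}$. Its points are consecutive in the order, so $j-i<2^{d(s+1)}$. In the first direction $r$ in which their subcubes differ, $x_i$ lies in the lower half and $x_j$ in the upper half. Thus $x_{i,r}<y\le x_{j,r}$ for an integer $y$ with $\nu(y)=s$. It follows that $a_{j,r}-a_{i,r}\ge\kappa+6d(s+1)$, which gives~\eqref{eq:sep}.
\end{proof}

\subsection{Blocking by Random Survivors}

Consider finitely many disjoint sets, called \emph{pieces}, with union $U$. Mark each piece independently with probability $p$, and let $U^*$ be the union of the marked pieces. We also have a fixed countable family of sets of finite positive volume, called \emph{probes}. In our applications, the marked pieces belong to surviving jobs, and the probes are possible positions of later jobs.

Given $\delta>0$, a probe $R$ is \emph{thin} if $\vol(R\cap U)\le\delta\vol(R)$. It is \emph{fair} if $\vol(R\cap U^*)\ge\frac p2\vol(R\cap U)$. The \emph{exceptional set} $B$ is the part of $U$ covered by probes that are neither thin nor fair.

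\begin{lemma}\label{lem:block}
Suppose that every point lies in at most $\Delta$ probes, and that $\vol(u\cap R)\le\rho\vol(R)$ for every piece $u$ and probe $R$. Then
\[
\E[\vol(B)]\le\Delta\,e^{-p\delta/(8\rho)}\vol(U)\le\frac{8\Delta\rho}{p\delta}\vol(U).
\]
\end{lemma}

\begin{proof}
If $R$ is not thin, then $\vol(R\cap U^*)/(\rho\vol(R))$ is a sum of independent variables in $[0,1]$ whose mean $\mu$ is at least $p\delta/\rho$. By the Chernoff bound, it is less than $\mu/2$ with probability at most $e^{-\mu/8}$. Now multiply by $\vol(R\cap U)$ and sum over the probes, using $\sum_R\vol(R\cap U)\le\Delta\vol(U)$. The second inequality follows from $e^{-x}\le1/x$.
\end{proof}

\subsection{Dynamic Storage Allocation}

\begin{theorem}\label{thm:storage}
Fix $d\ge1$. For every base, every library with exactly $k$ classes, and every relocation budget $\varepsilon\in[0,1]$, the optimal competitive ratio for online storage allocation is $\Theta(\min\{k,1/\varepsilon\})$, where $1/0=\infty$. This holds for deterministic and for randomized algorithms, with constants depending only on $d$.
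\end{theorem}

In particular, the library of all boxes with integer sides at most $M$ has ratio $\Theta(\log^d M)$ without relocation.

\begin{proof}
\emph{Upper bounds.}
A \emph{shelf} for class $a$ is a slab of the container of height $2^{a_d+1}$, cut into a grid of slots. In direction $r<d$, the slots have length $2^{a_r+1}$ or the length of the base, whichever is smaller. Put each new box into a free slot of its class, and open a new shelf on top only if there is none. A shelf whose slots are all occupied is filled to a fraction of at least $4^{-d}$.

When the last shelf of a class is opened, its other shelves are full, so their volume is at most $4^d\Lambda$. The total height is therefore at most $4^dk\Lambda/A$, plus a constant for the $k$ last shelves.

For $\varepsilon>0$, let $I$ be the volume inserted since the last rebuild. After any insertion that makes $\varepsilon I$ at least the volume present, rebuild all shelves from scratch. This respects the budget. The boxes that have entered the current shelves have total volume at most $2\Lambda+\Lambda/\varepsilon$. Thus the height is at most $3\cdot4^d\Lambda/(\varepsilon A)$, plus a constant.

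\medskip
\emph{The random input.}
Apply Lemma~\ref{lem:order} to the classes of the library with $K=4000d$. Keep the longest initial segment $a_1,\dots,a_T$ with
\begin{equation}\label{eq:budget}
\varepsilon T\le\frac1{10(d+1)4^d}.
\end{equation}
If it is empty, then $1/\varepsilon=O(1)$, and sequences without deletions give the lower bound $1$. Otherwise $T=\Omega(\min\{k,1/\varepsilon\})$.

Let $V$ be a large power of two. In phase $i=1,\dots,T$, insert copies of one library shape of class $a_i$ until their cores have total volume exactly $V$. The boxes themselves have volume at most $4^dV$. Each box receives an independent lifetime $\lambda\in\{1,\dots,T\}$ with
\[
\Pr[\lambda\ge m]=p_m:=\max\{m^{-2},1/T\}\qquad(1\le m\le T).
\]
A box of phase $i$ is deleted at the start of phase $i+\lambda+1$, if there is such a phase.

\medskip
\emph{The offline cost.}
The expected volume present in any phase is at most $4^dV(1+\sum_mp_m)\le4^{d+1}V$. For fixed $T$ and $V\to\infty$, the law of large numbers gives $\E[\Lambda]\le(4^{d+1}+o(1))V$.

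Cut the container into slabs of height $H$, the greatest height of the $T$ shapes. A grid of copies of any one shape fills at least a $2^{-d}$ fraction of a slab. Group the boxes by phase and lifetime, and fill the lowest empty slabs one group at a time. There are at most $T^2$ groups, so $\OPT\le2^d\Lambda/A+T^2H$. Hence
\begin{equation}\label{eq:offline}
\E[\OPT]\le(4\cdot8^{d}+o(1))\,V/A .
\end{equation}

\medskip
\emph{The online cost.}
Fix a deterministic algorithm. Let $U_i$ be the union of the cores of the boxes of phase $i$, in their positions at the end of that phase. These cores are disjoint, and their positions are independent of the lifetimes in phase $i$. We can therefore condition on them and use them as the pieces in Lemma~\ref{lem:block}.

Let $M_i\subseteq U_i$ be the union of the cores whose boxes are moved later. If a box of phase $i$ has lifetime at least $j-i>0$ and its core meets $U_j$, then that core lies in $M_i$. We use this fact to bound the volume of
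\[
W_i=U_i\cap\bigcup_{j>i}U_j .
\]

First consider a phase $j$ with $m=j-i\le T^{1/3}$. Mark the boxes with $\lambda\ge m$, and take as probes the dyadic boxes of type $a_j-\mathbf 1$. By~\eqref{eq:sep}, we may use
\[
\Delta=1,\qquad \rho=\frac1{Km^6},\qquad p=p_m\ge\frac1{m^2},\qquad\delta=\frac1{20m^2}.
\]
The set $U_j$ is a disjoint union of probes. The thin ones meet $U_i$ in volume at most $\delta V$. The fair ones meet it in volume at most $2m^2\vol(M_i)$, because their marked parts lie in $M_i$. The exceptional set has expected volume at most $160V/(Km^2)$. Summing over $m\le T^{1/3}$, these phases contribute at most
\[
V/10+320V/K+2T\,\E[\vol(M_i)]
\]
to $\E[\vol(W_i)]$.

We treat the phases with $j-i>T^{1/3}$ together, so that a move is not charged once for each of them. Let $Q$ be the least power of two with $Q\ge KT^2$. A \emph{rod} in direction $r$ is a dyadic box of length $Q\,2^{a_{i,r}-1}$ in that direction; its other sides equal the shortest side of any core. By~\eqref{eq:sep}, each of these sets $U_j$ is a disjoint union of rods of one direction. Take all rods as probes, mark the boxes with $\lambda=T$, and use
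\[
\Delta=d,\qquad\rho=\frac1{KT^2},\qquad p=\frac1T,\qquad\delta=\frac1{10T}.
\]
Thin rods contribute at most $\delta V$ for each $j$. Distinct rods of one direction are disjoint, so all fair rods inside these sets $U_j$ together contribute at most $2dT\vol(M_i)$. The exceptional set has expected volume at most $80dV/K$.

Adding both estimates and using $K=4000d$, we obtain
\[
\E[\vol(W_i)]\le\tfrac3{10}V+2(d+1)T\,\E[\vol(M_i)].
\]
The budget gives $\sum_i\vol(M_i)\le\varepsilon4^dVT$. The sets $U_i\setminus W_i$ are disjoint, so by~\eqref{eq:budget},
\[
\E\Bigl[\vol\Bigl(\bigcup_iU_i\Bigr)\Bigr]\ge TV-\tfrac3{10}TV-\tfrac15TV=\tfrac12TV .
\]
The expected height is thus at least $TV/(2A)$. Comparing with~\eqref{eq:offline} and letting $V\to\infty$ shows that the competitive ratio is at least $T/8^{d+1}$.
\end{proof}

\section{Packing Problems with Order Constraints}\label{sec:order}

A scheduler has a fixed amount of space, but it can delay jobs and possibly shrink them. Our main result says that order constraints turn the loss of space into a loss of time.

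\begin{theorem}\label{thm:main}
Fix $d\ge1$. For online scheduling with order constraints and unknown durations, without preemption, restarts, or relocation, the optimal competitive ratio is
\begin{enumerate}[(a)]
\item $\Theta((\log N/\log\log N)^d)$ on the $d$-dimensional mesh of side $N$, with virtualization;
\item $\Theta(\log N/\log\log N)$ on the hypercube with $N$ nodes, with virtualization;
\item $\Theta(\log^d N)$ on the mesh, for rigid jobs with sides at most $N/8$;
\item $\Theta(k)$ on the mesh, for rigid jobs from any library of oriented shapes with exactly $k$ classes and integer sides at most $N/k^5$.
\end{enumerate}
The upper bounds are attained by deterministic algorithms that see only the available jobs. The lower bounds hold for randomized algorithms, even if the order is an out-forest and everything except the durations is known in advance. Parts (a) and (c) remain true if jobs may be rotated by permuting the axes.
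\end{theorem}

We write $L=\log N$, and assume in (a)--(c) that $N$ is sufficiently large in terms of $d$. From now on, volume is normalized so that the machine has volume $1$.

\subsection{Scheduling by Zones}

The upper bounds follow the method of~\cite{FKST}, where (a) and (b) are obtained. Reserve disjoint \emph{zones} of the machine, each divided into slots, and assign each shape to a zone. Start an available job whenever its zone has a free slot. Suppose that all slowdowns are at most $f$, and that the jobs in a zone with no free slot occupy volume at least $\beta$.

Graham's argument~\cite{Gr} shows that this algorithm is $(f+1/\beta)$-competitive. The total work is at most $\OPT$, so the time during which some zone is full is at most $\OPT/\beta$. At all other times, every available unfinished job is running. Follow a chain backwards from the last job to finish, always passing to the predecessor that finishes last. The running times of this chain cover all those other times, and add up to at most $f\cdot\OPT$.

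For (a), let $b=2^{\lceil(\log L)/2\rceil}$, and let $q$ be the least power of two exceeding $L/\log b$. Then $q=\Theta(L/\log L)$ and $b=O(q)$. On each axis, reserve $q$ intervals of length $\lfloor N/q\rfloor$. A side in $[b^e,b^{e+1})$ is assigned to interval $e$ and shortened to $\min\{b^e,\lfloor N/q\rfloor\}$. The zones are the products of these intervals. This gives $\beta\ge(4q)^{-d}$ and $f\le\max\{b,2q\}^d$. For (b), split the hypercube into $q$ subcubes and apply the same rule to the number of nodes.

For (c), round each side up to a power $2^e<N/4$. On each axis, reserve $\lceil N/(2^{e+1}L)\rceil$ slots of length $2^e$ for every such $e$. Their total length is at most $N/2+N/2$. Taking products gives $\beta\ge(4L)^{-d}$ and $f=1$.

For (d), let $w$ be the longest side in the library. The mesh contains $P=\lfloor N/w\rfloor^d\ge k^5$ disjoint cubes of side $w$, of total volume at least $2^{-d}$. Give $\lfloor P/k\rfloor$ of them to each class $a$, and cut them into slots with sides $\min\{2^{a_r+1},w\}$. This gives $\beta=\Omega(1/k)$ and $f=1$.

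\subsection{Conditions for a Lower Bound}

Consider shapes $s_1,\dots,s_T$ with $T\ge5$. Put $F=1$ for rigid jobs, and $F=T$ if virtualization is allowed. For parameters $0<\gamma\le1$ and $\Delta\ge1$, we use the following conditions.

\begin{enumerate}[\bf S1:]
\item The machine contains $P\ge T^5$ disjoint regions, called \emph{bays}. For each $i$, every bay can hold unshrunk copies of $s_i$ of total volume at least $\gamma/P$.
\item For each $i$, there is a family $\cR_i$ of sets that covers no point more than $\Delta$ times. Every placement of $s_i$ with slowdown at most $F$ contains a member of $\cR_i$ with at least a $\gamma$ fraction of its volume.
\item For $i<j$, $u\in\cR_i$, and $R\in\cR_j$, we have
\[
\vol(u\cap R)\le\frac{\vol(R)}{K_0(j-i)^6},\qquad\text{where } K_0=\frac{1280F}{\gamma}\ln\frac{40\Delta}{\gamma}.
\]
\end{enumerate}

\begin{theorem}\label{thm:general}
If {\bf S1}--{\bf S3} hold, then every randomized online algorithm has competitive ratio at least $\gamma^2T/5000$, even for jobs of the shapes $s_1,\dots,s_T$ ordered by a known out-forest.
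\end{theorem}

The proof is given in Section~\ref{sec:proof}. We first check the conditions in each of the four cases.

\subsection{Meshes, Hypercubes, and Libraries}

\paragraph{Parts (a) and (c)}
Put $\ell=\lfloor L/(2d)\rfloor$ and
\[
S=\{a\in\Z^d:(r-1)\ell\le a_r<r\ell\text{ for }r=1,\dots,d\}.
\]
Apply Lemma~\ref{lem:order} with a value of $K$ to be chosen below, and let $s_i$ have sides $2^{a_{i,r}}$. These sides increase with $r$ and are at most $\sqrt N$. Note that $T\le L^d$. Put $\gamma=4^{-d}$. A grid of cubes of side $2^{d\ell}$ provides the bays for {\bf S1}.

Let $\cR_i$ consist of the dyadic boxes whose sides, after some permutation, lie in the intervals $[2^{a_{i,r}}/(4F),\,2^{a_{i,r}}]$ for $r=1,\dots,d$. A slowdown of at most $F$ shortens no side by more than a factor $F$. Hence $\cR_i$ contains the core of every such placement, rotated or not, and {\bf S2} holds with $\Delta=d!\,(\log F+3)^d$.

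For $i<j$, take $r$ as in~\eqref{eq:sep}. A box $u\in\cR_i$ has $r$ sides of length at most $2^{a_{i,r}}$. A box $R\in\cR_j$ has $d-r+1$ sides of length at least $2^{a_{j,r}}/(4F)$. These two sets of directions intersect, so
\[
\vol(u\cap R)\le\frac{4F}{K(j-i)^6}\vol(R).
\]
Thus {\bf S3} holds if $K\ge4FK_0$.

For rigid jobs, a constant $K$ suffices, and $T=\Omega(L^d)$. With virtualization, $F=T\le L^d$, so $K=L^{2d+1}$ suffices for large $N$. In that case $T=\Omega((L/\log L)^d)$.

\paragraph{Part (b)}
Apply Lemma~\ref{lem:order} in dimension one to $S=\{0,\dots,\lfloor L/2\rfloor\}$ with $K=L^4$. Then $T=\Omega(L/\log L)$ and $T\le L$. Let $s_i$ be a subcube of dimension $a_i$, and partition the machine into bays of dimension $\lfloor L/2\rfloor$. Let $\cR_i$ consist of all subcubes with between $2^{a_i}/F$ and $2^{a_i}$ nodes. Each node lies in $N$ subcubes, so {\bf S1} and {\bf S2} hold with $\gamma=1$ and $\Delta=N$. Moreover, $\vol(u)/\vol(R)\le F/(K(j-i)^6)$. Since $FK_0=O(L^3)$, condition {\bf S3} holds for large $N$.

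\paragraph{Part (d)}
Put $\gamma=4^{-d}$ and $\Delta=F=1$, and apply Lemma~\ref{lem:order} to the classes of the library with the constant $K=K_0$. Then $T=\Omega(k)$ and $T\le k$. If $T<5$, the trivial lower bound $1$ suffices. Otherwise, let $s_i$ be a library shape of class $a_i$, and let $\cR_i$ consist of the dyadic boxes of type $a_i-\mathbf 1$. The cubes of side $w$ from the upper bound serve as bays. Conditions {\bf S1} and {\bf S2} are immediate, and {\bf S3} follows from~\eqref{eq:sep}.

\medskip
Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:general}.

\section{Turning Fragmentation into Delay}\label{sec:proof}

We prove Theorem~\ref{thm:general}. Jobs become available in batches of identical shapes, and one hidden job in each batch releases the next batch. To find it quickly, the algorithm must run many jobs at once. A few of these turn out to be long and block the space they were run in, so the algorithm cannot be quick for many batches in a row.

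\paragraph{The random instance}
Put $V=40F/(\gamma T)$. Let $v_i$ be the volume of $s_i$. By {\bf S1}, we have $v_i\le1/P\le T^{-5}\le V$. Put $n_i=\lfloor V/v_i\rfloor+1$.

The order is a complete out-forest with $T^2$ levels. The levels form $T$ \emph{rounds}, and the $i$th level of each round consists of jobs of shape $s_i$. There are $n_1$ roots. Each job just above a level of shape $s_i$ has $n_i$ children.

Choose a uniformly random path from a root to a leaf, and call its jobs \emph{keys}. The siblings of the keys are \emph{active}; here the roots count as siblings. The active jobs on one level have total requested volume between $V/2$ and $V$. They receive independent durations $D\in\{1\}\cup\{F,2F,\dots,TF\}$ with
\begin{equation}\label{eq:dur}
\Pr[D\ge mF]=\frac1{Fm^2}\qquad(1\le m\le T).
\end{equation}
In particular, $D\ge1$ and $\E[D]\le1+\sum_mm^{-2}\le3$. All other jobs have duration $\eta$, the reciprocal of the total number of jobs. It is convenient to draw a value $D$ for every job in advance, independently of the path, and to use it only if the job is active.

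\paragraph{An offline schedule}
Run the keys one after another, then the active jobs, and then the remaining jobs one after another. The first and last steps take time at most $1$ in total.

The active jobs are mutually unordered. Divide them by shape and duration into at most $T(T+1)$ groups, and pack each group into bay loads as in {\bf S1}, with at most one incomplete load per group. Treat the loads as tasks on $P$ identical machines. List scheduling finishes them within their total duration divided by $P$, plus the largest duration $TF$. A complete load of duration $D$ contains work at least $\gamma D/P$, and the expected total work of the active jobs is at most $3VT^2$. Therefore
\begin{equation}\label{eq:opt}
\E[\OPT]\le1+\frac{3VT^2}{\gamma}+\frac{T(T+1)\,TF}{P}+TF\le\frac{123\,FT}{\gamma^2}.
\end{equation}

\paragraph{Early jobs}
Now fix a deterministic online algorithm. List the jobs by starting time, breaking ties in a fixed order. An active job is \emph{early} if it precedes the key of its level in this list.

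Consider one level, and condition on the previous keys and on all drawn values $D$. Compare the true instance with the instance in which all $n_i$ candidates for the key are active and all their descendants have duration $\eta$. The two instances differ only in the key and its descendants. So the two runs agree up to and including the moment when the key starts. The second run does not depend on the choice of this key. Hence the number of early jobs is uniform on $\{0,\dots,n_i-1\}$.

It follows that the total requested volume $Y$ of all early jobs satisfies
\begin{equation}\label{eq:early}
\E[Y]\ge VT^2/4 .
\end{equation}

\paragraph{Squeezed jobs}
An active job is \emph{squeezed} if its slowdown exceeds $F$. Let $Z$ be the total requested volume of the squeezed jobs. We claim that
\begin{equation}\label{eq:squeezed}
\E[Z]\le V+V\,\E[\Cmax]/F .
\end{equation}
For rigid jobs, $Z=0$. Otherwise $F=T$. Given the keys and the durations of all jobs listed before it, a squeezed job has duration $TF$ with probability $T^{-3}$. The expected number of squeezed jobs, counted up to the first one of this duration if there is one, is thus at most $T^3$. Their expected volume is at most $T^3\cdot T^{-5}\le V$.

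If there is such a job, then $\Cmax\ge F\cdot TF=FT^2$. By Markov's inequality, this has probability at most $\E[\Cmax]/(FT^2)$. Since always $Z\le VT^2$, we obtain~\eqref{eq:squeezed}.

\paragraph{Fast phases}
Consider one round. Let $t_i$ be the time at which its $i$th key becomes available, and let $t_{i+1}$ be the time at which that key finishes. We call $[t_i,t_{i+1})$ \emph{phase $i$}. The early jobs of level $i$ start during this phase. Phase $i$ is \emph{fast} if
\[
t_{j+1}-t_i<(j-i+1)F\qquad\text{for all }j=i,\dots,T.
\]

Take the first phase $i$ that is not fast, choose $j$ violating this inequality, and continue the search after $j$. This covers the phases that are not fast by disjoint blocks, each lasting at least $F$ times its number of phases. Over all rounds, at most $\Cmax/F$ phases are therefore not fast.

Let $Y'$ be the total requested volume of the early jobs that are not squeezed and belong to fast phases. By~\eqref{eq:early} and~\eqref{eq:squeezed},
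\begin{equation}\label{eq:good}
\E[Y']\ge V\Bigl(\frac{T^2}4-1-\frac{2\,\E[\Cmax]}F\Bigr).
\end{equation}

\paragraph{Snapshots}
For each phase $i$ of a round, choose $\tau_i$ uniformly from $[0,2F]$, independently of the instance. These variables serve only the analysis. Let $\cJ_i$ consist of the early jobs of level $i$ that are not squeezed and satisfy
\[
\text{starting time}\ \le\ t_i+\tau_i\ <\ \text{starting time}+\text{slowdown}.
\]
These jobs are all running at time $t_i+\tau_i$, and none has completed its first unit of duration. For each of them, choose a member of $\cR_i$ inside its position as in {\bf S2}, by a fixed rule. The chosen sets are disjoint; let $U_i$ be their union.

Every active job has duration at least $1$. So changing the durations of the jobs in $\cJ_i$ does not affect the run up to time $t_i+\tau_i$, and changes neither $\cJ_i$ nor its positions. Conditional on $\cJ_i$ and its positions, these durations are therefore still independent, with distribution~\eqref{eq:dur}.

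An early job with slowdown $f\le F$ occupies volume $v_i/f$. It belongs to $\cJ_i$ with probability at most $f/(2F)$ over $\tau_i$. If phase $i$ is fast, the job starts before $t_i+F$, and this probability is exactly $f/(2F)$. With $\sigma=V/(2F)=20/(\gamma T)$, we obtain
\begin{equation}\label{eq:snap}
\E[\vol(U_i)]\le\sigma
\qquad\text{and}\qquad
\E\Bigl[\sum_{\text{rounds}}\ \sum_{i\text{ fast}}\vol(U_i)\Bigr]\ge\frac{\gamma}{2F}\,\E[Y'] .
\end{equation}

\paragraph{Overlap of snapshots}
Take phases $i<j$ of the same round, and put $m=j-i$. Mark the jobs in $\cJ_i$ with duration at least $(m+1)F$. Apply Lemma~\ref{lem:block} with the probes $\cR_j$ and
\[
p=\frac1{F(m+1)^2}\ge\frac1{4Fm^2},\qquad\delta=\frac{\gamma}{40m^2},\qquad\rho=\frac1{K_0m^6}.
\]
By the choice of $K_0$, we have $p\delta/(8\rho)\ge m^2\ln(40\Delta/\gamma)$, and hence
\[
\Delta\,e^{-p\delta/(8\rho)}\le\frac{\gamma}{40}\,e^{-(m^2-1)}\le\delta .
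\]
Thus the exceptional set $B_{ij}$ has expected volume at most $\delta\sigma$. This estimate does not condition on any phase being fast.

Suppose that phase $i$ is fast. Every marked job starts before $t_j$ and runs at least until $t_i+(m+1)F>t_{j+1}$. It is therefore running whenever a job of $\cJ_j$ starts, so $U_j$ avoids all marked pieces. The set $U_j$ is a disjoint union of probes, and the fair ones among them meet $U_i$ in volume zero. Consequently,
\[
\vol(U_i\cap U_j)\le\delta\vol(U_j)+\vol(B_{ij}).
\]
The right-hand side has expectation at most $2\delta\sigma=\gamma\sigma/(20m^2)$. Its sum over all pairs $i<j$ of a round has expectation at most $\gamma\sigma T/10$.

\paragraph{Proof of Theorem~\ref{thm:general}}
The machine has volume $1$. In each round, inclusion--exclusion gives
\[
\sum_{i\text{ fast}}\vol(U_i)\le1+\sum_{i\text{ fast}}\ \sum_{j>i}\vol(U_i\cap U_j).
\]
Sum over the $T$ rounds and take expectations. By~\eqref{eq:good}, \eqref{eq:snap}, and the overlap estimate,
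\[
\gamma\sigma\Bigl(\frac{T^2}4-1-\frac{2\,\E[\Cmax]}F\Bigr)\le T+\frac{\gamma\sigma T^2}{10}.
\]
Since $\gamma\sigma=20/T$ and $T\ge5$, this yields
\[
\frac{2\,\E[\Cmax]}F\ge\frac{T^2}4-\frac{T^2}{20}-\frac{T^2}{10}-1\ge\frac{T^2}{20}.
\]
So every deterministic algorithm has $\E[\Cmax]\ge FT^2/40$. Together with~\eqref{eq:opt}, this shows that every randomized algorithm has competitive ratio at least $\gamma^2T/4920$. \hfill$\Box$

\end{document}
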